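# The Worst-Case Price of Decentralized Multicast in the Social Query Model Is Linear in the Hop Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query passed along one chain of unreliable nodes is easily lost, while a flooded query can generate exponentially many messages. We determine how well forwarding without feedback can do between these extremes. The setting is the Social Query Model of Banerjee and Basu, with any fan-out bounds and with different copies of a query treated independently.

Suppose a central coordinator, who sees every response and may backtrack, succeeds with probability $p$, sends $T$ messages in expectation, and finds its answer $D$ hops away on average. We give a local multicast policy that succeeds with probability at least $(1-\epsilon)p$ using $O(TD/\epsilon^3)$ expected messages. One set of routing tables, computed by a distributed value iteration, serves all sources. The bound is tight in the worst case, including the exponent of $\epsilon$. Messages carry a header of two numbers, and policies without headers can be exponentially worse. When fan-out is unrestricted and $T$ is the cost of a search with no answer to find, the same overhead suffices for arbitrarily correlated, persistent expertise.

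## 1. INTRODUCTION

In decentralized search, a query must reach a node that can answer it using only decisions made along the way [9, 10]. The Social Query Model (SQM) of Banerjee and Basu [3] describes such a search when nodes may ignore a query or answer it wrongly. For unicast forwarding, they showed that one policy is optimal for all nodes at once, and they gave a distributed algorithm that approximates it.

Even the best unicast policy is fragile. If each hop loses half the queries, an expert $L$ hops away is reached with probability $2^{-L}$. Banerjee and Basu therefore tried a greedy multicast heuristic, and left open the design of a multicast strategy with near-optimal guarantees. Such a strategy has to control traffic as well as success, and the copies of a query cannot see each other. A node does not know whether it holds the last surviving copy or one of a million. A coordinator has no such difficulty, since it can try one route at a time and back up after a failure. How many messages does it cost to do without the coordinator?

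In this paper we show that, in the SQM with independently treated copies, the worst-case cost is a factor $\Theta(D/\epsilon^3)$. Here $D$ is the mean hop count of the coordinator's answer, and $\epsilon$ is the fraction of its success probability that we give up. The factor does not depend on the size of the network, its degrees, the fan-out bounds or the response rates. For instance, if a coordinator can find answers within $O(\log n)$ hops, local forwarding achieves 99% of its success probability with $O(\log n)$ times its expected traffic.

The policy comes from one change to multicast value iteration: *a value $y$ takes $\lceil 1/\sqrt y\,\rceil$ rounds to cross a link.* The delayed values bound what any coordinator can achieve, and a local rule nearly attains them.

Section 2 defines the model. Section 3 presents the algorithm, its guarantee, and a second theorem for correlated expertise without fan-out bounds. Section 4 gives the lower bounds. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

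## 2. THE MULTICAST QUERY MODEL

The network has nodes $x_1,\dots,x_n$ and $m$ directed links, and $N_i$ is the set of neighbors of $x_i$. A query starts as one *copy*, of depth 0, held by its source $x_s$. The first three components below are those of [3].

(i) **Expertise**: A node $x_i$ that obtains a copy answers it with probability $e_i$, and the copy then travels no further. Otherwise the copy is *active*.

(ii) **Correctness**: An answer from $x_i$ is correct with probability $w_i$. We write $C_i=w_ie_i$.

(iii) **Response Rate**: A *message* from $x_i$ to $x_j\in N_i$ is accepted with probability $r_{ij}\in(0,1]$ and is otherwise dropped. An accepted message becomes a copy at $x_j$, one hop deeper.

(iv) **Fan-out**: An active copy at $x_i$ may be sent to at most $k_i$ neighbors, and at most once to each.

All these random events are independent across copies and messages, as they are across repeated visits in [3]. Taking $k_i=1$ gives the unicast SQM. On a tree directed away from the source, no node or link is met twice, so the model there also describes persistent failures.

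We identify a copy with the walk it has traveled. A query *succeeds* if at least one correct answer is produced. Its cost is the number of messages, accepted or not.

**Definition 1** A *coordinated search* sends messages one at a time, subject to (iv). It sees all earlier outcomes, may randomize, may continue from any active copy, and may stop at any time. Its *parameters* are its success probability $p$, its expected number of messages $T$, and the expected depth $D$ of its first correct answer, conditional on success.

Every hop to the answer is a message, so $pD\le T$.

**Definition 2** A policy is *local* if the recipients of an active copy depend only on that copy's walk and on random bits, private or shared, that are independent of the network's behavior. It is *header-free* if each node draws the recipients of each active copy independently from one fixed distribution.

A local policy receives no acknowledgments and cannot be told that an answer has been found. The policies in [3], including the greedy multicast heuristic, are header-free.

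## 3. ANALYSIS AND ALGORITHMS

We first compute the routing tables, then describe how they are used, and then compare the result with all coordinated searches.

### 3.1 Delayed Value Iteration

Let $\delta(y)=\lceil y^{-1/2}\rceil$ for $0<y\le1$, and let $\delta(0)=\infty$. Put $F_i(t)=0$ for integers $t<0$, and define

$$G_{ij}(t)=\max\Big(\{0\}\cup\{\,r_{ij}F_j(u)\;:\;u+\delta(r_{ij}F_j(u))\le t\,\}\Big)\qquad(t\in\mathbb Z), \tag{3.1}$$

$$F_i(t)=C_i+(1-e_i)\Big(1-\min_{S\subseteq N_i,\ |S|\le k_i}\ \prod_{j\in S}\big(1-G_{ij}(t)\big)\Big)\qquad(t\ge0). \tag{3.2}$$

Since $\delta\ge1$, the recursion is well defined. Both functions are nondecreasing in $t$, and $G_{ij}(t)=0$ for $t\le0$. If every delay were 1, then $F_i(t)$ would be the best success probability within $t$ hops, regardless of traffic.

**Proposition 1** *For $W\ge1$, the values (3.1) and (3.2) for all $t\le W$ can be computed in $W$ synchronous rounds. Each node needs only its own parameters and the response rates of its outgoing links. One number crosses each link per round, and the total work is $O((n+m)W)$ real arithmetic operations.*

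### 3.2 The Forwarding Rule

Each copy carries a header $(t,\sigma)$. The integer $t\ge0$ is a time-to-live, and $\sigma\in(0,1)$ is the fraction of $F_i(t)$ that the copy is asked to achieve. We also allow $\sigma=1$ when $t=0$. An active copy at $x_i$ is handled as follows.

1. Let $j_1,\dots,j_h$ be the neighbors with the $k_i$ largest positive values of $G_{ij}(t)$, or all neighbors with positive values if there are fewer. Put $g_l=G_{ij_l}(t)$, $q_0=1$ and $q_l=q_{l-1}(1-g_l)$.
2. For $l=1,\dots,h$:

   (a) Set $\displaystyle \sigma_l=\frac{\sigma q_{l-1}}{1-\sigma+\sigma q_{l-1}}$ and $\displaystyle \sigma_l'=\max\Big\{\sigma_l,\ \frac{\delta(g_l)}{t}\Big\}$.

   (b) Independently, with probability $\sigma_l/\sigma'_l$, send the query to $j_l$ with header $(t-\delta(g_l),\ \sigma_l')$.

The rule is local and respects the fan-out bounds. Step 2 replaces a very small request by an occasional larger one.

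**Lemma 1** *A copy obtained by $x_i$ with header $(t,\sigma)$ leads to a correct answer with probability at least $\sigma F_i(t)$. It causes no messages if $t=0$. Otherwise it causes at most*
$$\frac{\sigma}{1-\sigma}\,t^2F_i(t)$$
*messages in expectation.*

### 3.3 Near-Optimality for All Nodes

The next lemma shows that the same tables limit every coordinator.

**Lemma 2** *Every coordinated search from $x_s$ with $p>0$ and $T<\infty$ satisfies, for every integer $t\ge0$,*
$$F_s(t)\ \ge\ p-\frac{3\sqrt{pTD}}{t+1}.$$

Together the two lemmas give our main result.

**Theorem 1** *Consider any network as in Section 2, any source $x_s$, and any coordinated search from $x_s$ with parameters $p>0$, $T<\infty$ and $D$. For $0<\epsilon<1$, start the forwarding rule with*
$$t=\Big\lfloor \frac{9}{2\epsilon}\sqrt{TD/p}\Big\rfloor,\qquad \sigma=\frac{(1-\epsilon)p}{F_s(t)}.$$
*This is a valid header. The query succeeds with probability at least $(1-\epsilon)p$, and its expected number of messages is at most $61\,TD/\epsilon^3$.*

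The tables do not depend on the source, on $\epsilon$, or on the competing search. The source also does not need to know $T$ or $D$. To achieve success probability $P$, it can take $\sigma=P/F_s(t)$ and choose, among the $t$ with $F_s(t)>P$, the one that minimizes the bound in Lemma 1.

Banerjee and Basu call a policy *social* if no group of nodes gains by deviating from it. The forwarding rule has this property up to an arbitrarily small error.

**Corollary 1** *Let $P_s^*$ be the supremum of the success probability over all coordinated searches from $x_s$. Then $F_s(t)\uparrow P_s^*$. Hence, for every $\epsilon>0$, there is one initial header with which every source succeeds with probability at least $P^*_s-\epsilon$. No group of nodes can then raise any node's success probability by more than $\epsilon$ while respecting the fan-out bounds.*

### 3.4 Unknown and Correlated Expertise

In the SQM, asking a node twice gives two independent chances of an answer. In practice a node often either knows the answer or does not, and who knows it depends on a hidden topic.

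In the *hidden-expert model*, a set $B$ of nodes is fixed for the whole query and is not revealed. Nodes in $B$ always answer correctly, and other nodes never answer. Messages are accepted independently as in (iii), and $k_i=|N_i|$. A coordinated search may be tailored to any prior on $B$. Let $p_B$ and $D_B$ be its success probability and mean answer depth for a given $B$. Let $T_\emptyset$ be its expected number of messages when nobody knows the answer.

**Theorem 2** *In the hidden-expert model, take any coordinated search with $T_\emptyset<\infty$ and any $K\ge1$. There is a local policy, not depending on $B$, that sends at most $KT_\emptyset$ messages in expectation and, for every $B$ with $p_B>0$, succeeds with probability at least*
$$\Big(1-\big(\tfrac{4D_B}{3K}\big)^{1/3}\Big)\,p_B .$$
*If $B$ is drawn from any distribution independently of the links, the same bound holds with the overall $p$ and $D$.*

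An overhead of $\max\{1,\,4D/(3\epsilon^3)\}$ therefore suffices here as well. Unlike Theorem 1, this policy is built from the given search, and we make no claim about the time needed to construct it.

The proof rests on an inequality for percolation on trees. A vertex is called *live* if all edges between it and the root are open.

**Lemma 3** *In a finite rooted tree, let edges be open and leaves be marked, all independently and with arbitrary probabilities. Let $E$ be the event that some marked leaf is live. Let $0<\gamma<1$, and let $U$ be a set of leaves with $\Pr(E\mid v\text{ live})\ge1-\gamma^2$ for all $v\in U$. Then*
$$\Pr(E)\ \ge\ (1-\gamma)\Pr(\text{some leaf of }U\text{ is live}).$$

## 4. LOWER BOUNDS

### 4.1 The Overhead Is Necessary

Let $H(R,L)$ be the tree of height $L$ in which every internal node has $2R$ children and every link has response rate $1/R$. Leaves have $e_i=w_i=1$, all other nodes have $e_i=0$, and fan-out is unrestricted.

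**Theorem 3**

*(a) For integers $R\ge2$ and $L\ge1$, the network $H(R,L)$ has a coordinated search with $p\ge1/2$, $T\le2RL$ and $D=L$. Every local policy with success probability $P$ sends at least $RL^2P/4\ge TDP/8$ messages in expectation.*

*(b) There is an absolute constant $c>0$ with the following property. For every $\epsilon\le1/18$ there are tree networks and coordinated searches, with $D$ arbitrarily large, such that every local policy with success probability at least $(1-\epsilon)p$ sends at least $c\,TD/\epsilon^3$ messages in expectation.*

On a tree each node receives at most one message. These bounds therefore also hold when nodes remember queries and suppress duplicates. Taking $B$ to be the leaves in part (a) shows that the linear dependence on $D$ in Theorem 2 is necessary too.

### 4.2 The Header Is Necessary

For unicast, one header-free policy is optimal for all sources [3]. For multicast, serving all sources without a header can be exponentially expensive.

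**Proposition 2** *For every $L\ge1$ there is a network with $4(L+1)$ nodes in which the forwarding rule gives every source success probability at least $1/4$ with $O(L^2)$ expected messages. In the same network, every header-free policy that gives all sources success probability at least $1/4$ sends at least $\frac17(15/14)^L$ expected messages from some source.*

## 5. APPLICATIONS AND RELATED WORK

The closest earlier work is [3], which supplies the model and the multicast question. The trade-off between traffic and success is also central to unstructured peer-to-peer search. Parallel random walks [12], expanding floods [4], budget-splitting hybrids [6] and percolation search [15] have been studied on particular families of networks or strategies. Query incentive networks [10] likewise pass a number down a random tree, but their subject is the reward needed by strategic nodes. We know of no earlier bound that compares feedback-free multicast with all adaptive searches on an arbitrary SQM.

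The multicast SQM is a branching Markov decision process. Etessami, Stewart and Yannakakis [5] give polynomial-time algorithms for near-optimal reachability strategies in such processes. The existence of near-optimal policies in Corollary 1 also follows from their theory. Their objective places no bound on the population, which is the quantity that Theorem 1 controls.

On the coordinated side, branching bandits [16] have optimal index policies, and our potential function in Lemma 2 is modeled on Whittle's integral of products [17]. Azarmehr, Behnezhad and Ghafari [2] characterize optimal backtracking search in Markov chains and note that independent trajectories can be exponentially worse. The constant adaptivity gaps for submodular probing [7] concern constraints that do not depend on probe outcomes. Here a message can be sent, and is charged, only if all earlier messages on its walk were accepted.

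Step 2 of our rule is a form of Russian roulette, which is standard alongside splitting in Monte Carlo simulation [8]. Second-moment analysis of splitting search appears in Aldous and Vazirani [1]. If a source could restart its query with fresh randomness at will, that kind of argument (Step 2 in the proof of Theorem 2) would already give an overhead of order $D$. Our model allows no such restart, and the success probability must be recovered from a single realization of the network.

The inequality behind Theorem 3(a) is a form of Lyons' capacity bound for percolation on trees [13, 14], which we reprove in the form needed. Lemma 3 is in the spirit of the gluing inequalities proposed by Kozma and Nitzan [11]. It is restricted to trees, and its hypothesis conditions on the whole path to a leaf.

## 6. CONCLUSIONS AND FUTURE WORK

In the SQM with independently treated copies, local multicast matches any coordinated search up to a factor $1-\epsilon$ in success probability and a factor $O(D/\epsilon^3)$ in expected traffic. This is optimal in the worst case. It is achieved for all sources by one distributed computation and a header of two numbers.

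The main open case is that of persistent link failures in networks where routes merge. Different copies then meet the same failed link, and our independence arguments do not apply. It also remains to handle correlated expertise under a fan-out bound, and to learn the tables when response rates are unknown. The results here are worst-case bounds, and we have not evaluated the rule experimentally.

## APPENDIX

### Proof of Proposition 1

Once $x_j$ has computed $F_j(u)$, it reports the value to each $x_i$ with $j\in N_i$. That node stores $y=r_{ij}F_j(u)$ in a bucket for time $u+\delta(y)$, and discards it if this time exceeds $W$. Then $G_{ij}(t)$ is the maximum of $G_{ij}(t-1)$ and the entries of bucket $t$, all of which were reported at earlier times. The minimum in (3.2) is attained by the $k_i$ largest values, which linear-time selection finds in $O(|N_i|)$ operations. □

### Proof of Lemma 1

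We use induction on $t$. For $t=0$ nothing is sent, and the success probability is $C_i=F_i(0)$.

Let $t\ge1$. Fix $l$, and write $j=j_l$, $g=g_l$, $\ell=\delta(g)$ and $t'=t-\ell$. By (3.1), $g=r_{ij}F_j(u)$ for some $0\le u\le t'$. So $y=r_{ij}F_j(t')$ satisfies $y\ge g$, and hence $\delta(y)\le\ell$. Thus $y$ is itself a candidate in (3.1), which gives

$$g=r_{ij}F_j(t'). \tag{A.1}$$

Also $\sigma_l'<1$ unless $t'=0$, so the new header is valid.

*Success.* Given that the copy is active, induction and (A.1) show that link $l$ leads to a correct answer with probability at least $(\sigma_l/\sigma_l')\,r_{ij}\,\sigma_l'F_j(t')=\sigma_lg_l$. These events are independent over $l$. The factors

$$1-\sigma_lg_l=\frac{1-\sigma+\sigma q_l}{1-\sigma+\sigma q_{l-1}}$$

telescope to $1-\sigma(1-q_h)$. The success probability is therefore at least $C_i+(1-e_i)\sigma(1-q_h)\ge\sigma F_i(t)$.

*Messages.* By induction and (A.1), the expected number of messages sent on and beyond link $l$ is at most

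$$\sigma_l\Big(\frac1{\sigma_l'}+\frac{g\,t'^2}{1-\sigma_l'}\Big),$$

where the second term is absent if $t'=0$. Since $g\ell^2\ge1$ and $\sigma_l'\ge\ell/t$, we have $1/\sigma_l'\le g\ell t$. Further,

$$1-\sigma_l'=\min\{1-\sigma_l,\ t'/t\}\ \ge\ (1-\sigma_l)\,t'/t .$$

The count is therefore at most

$$\sigma_l\,g\Big(\ell t+\frac{t't}{1-\sigma_l}\Big)\le\frac{\sigma_l}{1-\sigma_l}\,g\,t^2=\frac{\sigma}{1-\sigma}\,t^2\,q_{l-1}g_l .$$

Finally, $\sum_lq_{l-1}g_l=1-q_h$ and $(1-e_i)(1-q_h)\le F_i(t)$. □

### Proof of Lemma 2

Fix an integer $\alpha\ge1$ and put $\zeta=\sum_{l\ge\alpha}l^{-2}$.

*Step 1: the loss caused by a delay.* We claim that every link satisfies

$$\sum_{u\in\mathbb Z}\big(r_{ij}F_j(u-\alpha)-G_{ij}(u)\big)_+\ \le\ \zeta. \tag{A.2}$$

The left side is the integral over $y\in(0,1]$ of the number of $u$ with $G_{ij}(u)<y\le r_{ij}F_j(u-\alpha)$. If such a $u$ exists, let $u_0$ be the least integer with $r_{ij}F_j(u_0)\ge y$. Then $u\ge u_0+\alpha$, and (3.1) gives $u<u_0+\delta(y)$. So there are at most $(\delta(y)-\alpha)_+$ such $u$. For an integer $l\ge1$, we have $\delta(y)>l$ exactly when $y<l^{-2}$. The integral of $(\delta(y)-\alpha)_+$ is therefore $\zeta$.

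*Step 2: a potential.* For each integer $u$, give every copy created so far a factor. For a copy of depth $d$ at $x_i$, the factor is:

- $\mathbf 1\{u<\alpha d\}$, if it was answered correctly;
- $1$, if it was answered wrongly;
- $\min_S\prod_{j\in S}(1-G_{ij}(u-\alpha d))$, if it is active. Here $S$ ranges over the sets of neighbors not yet used by this copy that fit within its remaining fan-out.

Let $Q(u)$ be the product of all factors, and let $\Phi=\sum_{u=0}^t(1-Q(u))$.

By (3.2), a new copy of depth $d$ at $x_j$ has expected factor $1-F_j(u-\alpha d)$. This also holds when $u<\alpha d$, where both sides equal 1. So before the first message,

$$\mathbb E\,\Phi=\sum_{u=0}^tF_s(u)\le(t+1)F_s(t).$$

*Step 3: the effect of one message.* Condition on the history, and suppose an active copy of depth $d$ at $x_i$ is now sent to $x_j$. Fix $u$, and put

$$g=G_{ij}(u-\alpha d),\qquad y=r_{ij}F_j(u-\alpha d-\alpha).$$

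Let $\varphi$ and $\varphi'$ be the sender's factors before and after the message. Let $Q_0\le1$ be the product of the other existing factors.

Adding $j$ to a set that is allowed afterwards gives a set that was allowed before. Hence $\varphi\le\varphi'(1-g)$. The expected new value of $Q(u)$ is then

$$Q_0\varphi'(1-y)=Q_0\varphi'(1-g)-Q_0\varphi'(y-g)\ \ge\ Q_0\varphi-(y-g)_+ .$$

By (A.2), each message raises $\Phi$ by at most $\zeta$ in conditional expectation. Since $\Phi$ is bounded and $T<\infty$, its final value has expectation at most $(t+1)F_s(t)+\zeta T$.

*Step 4: conclusion.* A correct answer at depth $d$ makes $Q(u)=0$ for all $u\ge\alpha d$, so it forces $\Phi\ge t+1-\alpha d$. As $\Phi\ge0$ always,

$$(t+1)\big(p-F_s(t)\big)\le\alpha pD+\zeta T .$$

If $D=0$, then $p\le C_s\le F_s(t)$ and the lemma holds. Otherwise let $\tau=\sqrt{T/(pD)}\ge1$ and choose $\alpha=\lceil\tau\rceil$. Since $\zeta\le\alpha^{-1}+\alpha^{-2}$, the right side is at most

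$$\sqrt{pTD}\,\Big(\frac\alpha\tau+\frac\tau\alpha+\frac\tau{\alpha^2}\Big).$$

If $\alpha=1$, the bracket equals 3. If $\alpha\ge2$, then $1/2<\tau/\alpha\le1$ and the bracket is at most $5/2+1/2$. □

### Proof of Theorem 1

By Lemma 2 and the choice of $t$, we have $F_s(t)\ge(1-2\epsilon/3)p$. Hence

$$0<\sigma\le\frac{1-\epsilon}{1-2\epsilon/3}\le1-\frac\epsilon3 .$$

By Lemma 1, the success probability is at least $\sigma F_s(t)=(1-\epsilon)p$. The expected number of messages is at most

$$t^2\cdot\frac{3p}{\epsilon}\ \le\ \frac{81\,TD}{4\epsilon^2p}\cdot\frac{3p}{\epsilon}\ \le\ \frac{61\,TD}{\epsilon^3}.\qquad\square$$

### Proof of Corollary 1

A coordinator can simulate any forwarding behavior that respects (iv). So Lemma 1, with $\sigma\to1$, gives $F_s(t)\le P_s^*$.

Conversely, cutting off any search after sufficiently many messages makes $T$ finite and lowers its success probability by an arbitrarily small amount. Lemma 2 then gives $\lim_tF_s(t)\ge P^*_s$.

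There are finitely many sources, so one large $t$ and one $\sigma$ close to 1 serve all of them. No deviation can give $x_s$ more than $P_s^*$. □

### Proof of Lemma 3

Let $q=\Pr(E^c)$, and let $z\le q$ be the probability that $E$ fails and no leaf of $U$ is live. We show that, for every $\gamma>0$, the hypothesis implies

$$q-z\le\gamma(1-z). \tag{A.3}$$

This gives $1-q\ge(1-\gamma)(1-z)$, which proves the lemma. We use induction on the number of edges.

*The tree is one vertex.* If the vertex is not in $U$, then $q=z$. If it is in $U$, then $z=0$ and $q\le\min\{1,\gamma^2\}\le\gamma$.

*The root has one child.* The hypothesis passes to the child's subtree. Both sides of (A.3) are their values in that subtree multiplied by the probability of the top edge.

*The root has several children.* Split the tree into two smaller trees that share only the root, so that $q=q_1q_2$ and $z=z_1z_2$. We may assume $q>0$. For $v\in U$ in the first tree, $\Pr(E^c\mid v\text{ live})$ is $q_2$ times the corresponding probability within that tree. The same holds with the trees exchanged. By induction,

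$$q_1-z_1\le\frac{\gamma(1-z_1)}{\sqrt{q_2}},\qquad q_2-z_2\le\frac{\gamma(1-z_2)}{\sqrt{q_1}} .$$

Since $(1-\sqrt{q_i})(\sqrt{q_i}-z_i)\ge0$, we have $(q_i+z_i)/\sqrt{q_i}\le1+z_i$. Therefore

$$\begin{aligned}q-z&=\tfrac12(q_1-z_1)(q_2+z_2)+\tfrac12(q_2-z_2)(q_1+z_1)\\&\le\tfrac\gamma2\big[(1-z_1)(1+z_2)+(1-z_2)(1+z_1)\big]=\gamma(1-z).\qquad\square\end{aligned}$$

### Proof of Theorem 2

*Step 1: the policy.* The walks from the source form a rooted tree. For a nonroot walk $v$, let $v^-$ be its parent, $|v|$ its length, and $r_v$ the response rate of its last link. Open the edge into $v$ independently with probability $r_v$. Its state determines whether message $v$ is accepted, should it be sent. Let $\mu(v)$ be the probability that $v$ is live.

Let $\rho(v)$ be the probability that the coordinated search creates copy $v$ when $B=\emptyset$, and put $a(v)=\rho(v)/\mu(v)$. The decision to send a message precedes its outcome, so the search sends message $v$ with probability $\rho(v)/r_v\le\rho(v^-)$. Hence $a(v)\le a(v^-)$, and $a=1$ at the root.

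Put $\hat a(v)=\min\{1,Ka(v)\}$. In the local policy, an active copy $v^-$ sends message $v$ independently with probability $\hat a(v)/\hat a(v^-)$, where $0/0=0$. Overall, message $v$ is sent with probability at most $\hat a(v)\mu(v^-)\le K\rho(v)/r_v$. Summing over $v$ gives at most $KT_\emptyset$.

*Step 2: reduction to marked leaves.* Fix $B$ with $p_B>0$. We may assume that the source is not in $B$. Until it first reaches $B$, the search behaves exactly as it does for $B=\emptyset$.

It suffices to count only first answers of depth at most $h$ and then let $h\to\infty$. Their probability tends to $p_B$, and their mean depth is at most $D_B$. Write $p$ and $D$ for these truncated quantities.

Let $\theta(v)\le\rho(v)$ be the probability that the first answer has depth at most $h$ and occurs at $v$ or at a descendant of $v$. Let $d(v)$ be its mean depth given this event. The walks with $\theta(v)>0$ form a finite tree. Its leaves end in $B$, and we call them *targets*. We ignore all messages outside this tree.

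On each path from the root to a target, call the first walk $v$ that is a target or has $Ka(v)<1$ a *terminal*. The root is not a terminal. Summing over terminals,

$$\sum_v\theta(v)=p,\qquad\sum_v\theta(v)d(v)=pD .$$

Mark a terminal $v$ if two things happen: the policy's random choice for message $v$ is to send it, and a copy at $v$ would lead to a target. The marks are independent of each other and of the edges on the paths to the terminals. All proper ancestors of terminals have $\hat a=1$, so the policy succeeds whenever a marked terminal is live. We claim that

$$\Pr(v\text{ is marked})\ge\min\{1,Kz_v\},\qquad z_v=\frac{\theta(v)}{\mu(v)d(v)} . \tag{A.4}$$

If $Ka(v)\ge1$, then $v$ is a target and is always marked. Otherwise, start from a copy at $v$. Each descendant $u$ is created from its parent independently with probability $\rho(u)/\rho(u^-)$. Let $Y$ be the sum of $\theta(u)/\rho(u)$ over the created targets $u$.

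Given that a walk $u'$ is created, the part of $Y$ at or below $u'$ has mean $\theta(u')/\rho(u')\le1$. In particular, $\mathbb EY=\theta(v)/\rho(v)$.

Now condition on the creation of a target $u$, and group the targets by their last common ancestor with $u$. There are $|u|-|v|+1\le|u|$ groups, and each contributes at most 1 to the mean of $Y$. Hence

$$\mathbb EY^2\le\sum_u\frac{\theta(u)}{\rho(v)}\,|u|=d(v)\,\mathbb EY .$$

By Cauchy–Schwarz, $\Pr(Y>0)\ge\theta(v)/(\rho(v)d(v))$. Multiplying by the sending probability $Ka(v)$ proves (A.4).

*Step 3: a differential inequality.* Cut the tree at the terminals. For $0\le\kappa\le K$, mark each terminal independently with probability $1-e^{-\kappa z_v}$. Let $P(\kappa)$ be the probability that some marked terminal is live. By (A.4), the policy succeeds with probability at least $P(K)$.

With $Z=\sum_{v\text{ live}}z_v$, we have $P(\kappa)=1-\mathbb Ee^{-\kappa Z}$. Let $\pi_v=\mathbb E[e^{-\kappa Z}\mid v\text{ live}]$, which is the conditional probability that no marked terminal is live. Then

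$$P'(\kappa)=\sum_v\frac{\theta(v)\pi_v}{d(v)} .$$

Put $\eta=1-P(\kappa)/p$ and suppose $\eta>0$. For $0<\gamma<\eta$, let $U=\{v:\pi_v\le\gamma^2\}$. The coordinator can find its answer at or below a terminal only if that terminal is live. So Lemma 3 gives $\sum_{v\in U}\theta(v)\le P(\kappa)/(1-\gamma)$, and

$$\sum_{v:\ \sqrt{\pi_v}>\gamma}\theta(v)\ \ge\ p-\frac{(1-\eta)p}{1-\gamma}\ \ge\ p(\eta-\gamma).$$

Integrating over $\gamma$ gives $\sum_v\theta(v)\sqrt{\pi_v}\ge p\eta^2/2$. By Cauchy–Schwarz,

$$\frac{p^2\eta^4}{4}\le\Big(\sum_v\frac{\theta(v)\pi_v}{d(v)}\Big)\Big(\sum_v\theta(v)d(v)\Big)=P'(\kappa)\,pD .$$

Thus $(\eta^{-3})'\ge3/(4D)$ while $\eta>0$. Since $\eta$ is nonincreasing, $\eta(K)\le(4D/(3K))^{1/3}$, as required.

For random $B$, average this bound over $B$. Jensen's inequality gives $\mathbb E[p_BD_B^{1/3}]\le pD^{1/3}$ for the overall $p$ and $D$. □

### Proof of Theorem 3

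Let $\psi(P)=P/(2-P)$. This function is convex on $[0,1]$ and satisfies $\psi(P)\ge P/2$. Direct calculation gives

$$\psi\big(1-(1-P_1)(1-P_2)\big)=\frac{\psi(P_1)+\psi(P_2)}{1+\psi(P_1)\psi(P_2)}\le\psi(P_1)+\psi(P_2), \tag{A.5}$$

and $\psi(rP)=r/(1-r+1/\psi(P))$ for $P>0$.

**(a)** Use depth-first search, stopping at the first leaf reached. Let $a_h$ and $T_h$ be its success probability and expected cost from height $h$. Then $a_0=1$ and, by induction,

$$a_h=1-(1-a_{h-1}/R)^{2R}\ge1-e^{-1}\ge\tfrac12 .$$

If $\nu$ is the expected number of children tried, then $a_h=\nu a_{h-1}/R$ and $T_h=\nu(1+T_{h-1}/R)$. Hence $T_h/a_h\le T_{h-1}/a_{h-1}+2R$, and so $T_L\le2RL$.

Now fix the random bits of a local policy. We show by induction that a copy at height $h$, with success probability $P$ and expected cost $M$, satisfies $M\ge(R-1)h^2\psi(P)$. The case $h=0$ is trivial.

Put $r=1/R$, so that $r(R-1)=1-r$. Consider a message to a child with parameters $P'>0$ and $M'$. By induction and Cauchy–Schwarz, its expected total cost is

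$$1+rM'\ \ge\ r(R-1)\Big(\frac1{1-r}+(h-1)^2\psi(P')\Big)\ \ge\ \frac{r(R-1)h^2}{1-r+1/\psi(P')}=(R-1)h^2\psi(rP').$$

Children with $P'=0$ only add cost. Summing over the chosen children and applying (A.5) completes the induction. Thus $M\ge RL^2P/4$ at the root. This inequality is linear, so it survives averaging over the random bits.

**(b)** Let $J=\lfloor1/(3\epsilon)\rfloor$, so that $J\ge1/(4\epsilon)$. Take any $R\ge2$ and $L\ge J^3$. Begin with a complete binary tree of height $J$, with response rates $1/2$ and with $e_i=0$ at its internal nodes. Call its leaves *gates*. Each gate has $e_i=1/2$ and $w_i=1$, and is the root of its own copy of $H(R,L)$. Fan-out is unrestricted.

The coordinator floods the binary tree. If no gate answers, it runs depth-first search below the gates it has reached until one search succeeds.

*Estimates for the binary tree.* Let $f(u)=u-u^2/4$. Define $u_{j+1}=f(u_j)$ and $v_{j+1}=f(v_j)$, starting from $u_0=1/2$ and $v_0=(1+a_L)/2\in[3/4,1]$. Under flooding, some gate answers with probability $u_J$. The coordinator succeeds with probability $p=v_J$. From $1/f(u)=1/u+1/(4-u)$ we obtain

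$$\frac3{j+6}\le u_j\le v_j\le\frac4{j+4}.$$

The difference $\Delta_j=1/u_j-1/v_j$ satisfies $\Delta_0\ge2/3$ and

$$\Delta_{j+1}=\Delta_j\Big(1-\frac{u_jv_j}{(4-u_j)(4-v_j)}\Big)\ge\Delta_j\Big(1-\frac1{(j+3)^2}\Big).$$

The product of the last factors over all $j\ge0$ is $2/3$. Therefore

$$v_J-u_J=\Delta_Ju_Jv_J\ge\tfrac49u_Jv_J. \tag{A.6}$$

Let $X$ be the number of gates reached by flooding, and put $\beta=\mathbb E[X2^{-X}]$. By symmetry, the probability that a given gate is reached and no gate answers is $2^{-J}\beta$. We have $\mathbb E(1-u)^X=1-f^{\circ J}(u)$. Differentiating at $u=1/2$ and using $1-u/2\le(f(u)/u)^2$ gives

$$\beta=\tfrac12\prod_{j<J}(1-u_j/2)\le2u_J^2 .$$

*The coordinator's parameters.* Flooding costs $2J$ expected messages. At most $\beta$ depth-first searches are started in expectation. Using $u_J\le4/J$ and $L\ge J^3$,

$$T\le2J+2RL\beta\le\frac{65RL}{J^2},\qquad D\le J+\frac{L\beta}{v_J}\le\frac{9L}{J} .$$

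By (A.6), $D\ge\frac49u_JL$, which is unbounded as $L$ grows.

*Local policies.* Fix the random bits of a local policy. Let $P_b$ be its success probability below gate $b$, given an active copy at $b$. Put $P_b=0$ if the policy never sends to $b$. By the bound in (a), its expected cost satisfies

$$M\ge2^{-J-1}\cdot\frac{RL^2}4\sum_bP_b .$$

Couple the policy with flooding on the same outcomes. If the policy succeeds, then either some gate answers under flooding, or none does and the policy succeeds below a reached gate. So its success probability satisfies

$$P\ \le\ u_J+2^{-J}\beta\sum_bP_b\ \le\ u_J+\frac{16u_J^2M}{RL^2}.$$

This inequality also survives averaging over the random bits.

Since $\epsilon\le1/18$, we have $J+6\le2/(3\epsilon)$, and hence $\epsilon\le\frac29u_J$. If $P\ge(1-\epsilon)v_J$, then (A.6) gives $P-u_J\ge\frac29u_Jv_J\ge\frac29u_J^2$. Therefore

$$M\ \ge\ \frac{RL^2}{72}\ \ge\ \frac{J^3\,TD}{72\cdot585}\ \ge\ \frac{c\,TD}{\epsilon^3}.\qquad\square$$

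### Proof of Proposition 2

Take layers $0,\dots,L$ of four nodes each. Every node in layer $h\ge1$ has $e_i=0$ and $k_i=4$, and links to all nodes of layer $h-1$ with response rate $1/2$. Nodes in layer 0 have $e_i=w_i=1$.

The walks from a node in layer $h\ge1$ form $H(2,h)$. Theorem 3(a) and Theorem 1 with $\epsilon=1/2$ give the first claim.

Now consider a header-free policy whose success probabilities satisfy $P_i\ge1/4$ for all $i$. Let $Z_i$ be the expected number of correct answers to a query from $x_i$. We show by induction that $\psi(P_i)\le(14/15)^hZ_i$ in layer $h$. In layer 0 both sides equal 1.

For $P\ge1/4$ we have $\psi(P/2)\le\frac7{15}\psi(P)$. Let $S$ be the random set of recipients chosen by $x_i$. By convexity of $\psi$, (A.5) and induction,

$$\psi(P_i)\le\mathbb E\sum_{j\in S}\psi(P_j/2)\le\frac{14}{15}\,\mathbb E\sum_{j\in S}\frac{\psi(P_j)}2\le\Big(\frac{14}{15}\Big)^h\,\mathbb E\sum_{j\in S}\frac{Z_j}2=\Big(\frac{14}{15}\Big)^hZ_i .$$

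Since $\psi(1/4)=1/7$, a source in layer $L$ has $Z_i\ge\frac17(15/14)^L$. Each of these answers is triggered by a distinct message. □
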